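# A SHORT CONVERGENCE PROOF FOR THE STOCHASTIC QUASI-GRADIENT ALGORITHM WITH ADAPTIVE STEP SIZE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

This paper gives a short proof of Urjas'ev's convergence theorem for the projected stochastic quasi-gradient method with multiplicative step size control. The objective is convex and continuous on a convex compact set, the quasi-gradients are uniformly bounded, and their bias tends to zero. Under these assumptions the iterates approach the set of minimizers with probability 1. The proof consists of two telescoping sums, and its only probabilistic tool is the strong law of large numbers. The original lower bound on the damping parameter in terms of the noise turns out to be unnecessary: any positive value will do.

## INTRODUCTION

Stochastic quasi-gradient methods minimize a convex function by moving along random estimates of its subgradients [1]. Their classical theory requires each step size to be fixed before the corresponding estimate is drawn. Urjas'ev [2] studied a rule which violates this requirement, since it raises or lowers the step size after comparing the new estimate with the last displacement. His main result, Theorem 1 of [2], is that the algorithm still converges with probability 1.

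We prove that theorem from the beginning, with one hypothesis fewer. Section 1 describes the algorithm, the earlier work and the idea of the argument. Section 2 contains the proof and, as a by-product, the asymptotics of the step sizes. Section 3 shows that the damping parameter cannot be taken equal to zero.

Our notation is as follows:

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm in $R^n$;
- $\Pi_Y$ is the projection onto a closed convex set $Y$;
- $f^*$ is the minimum of $f$ on $X$, and $X^*$ is the set where it is attained;
- $W(x)=\|x-\Pi_{X^*}(x)\|^2$ is the squared distance to $X^*$;
- $\partial f(x)$ is the set of all $g$ such that $f(y)\ge f(x)+\langle g,y-x\rangle$ for every $y\in X$;
- $\mathcal F_s$ is the $\sigma$-field generated by $x^0,\xi^0,\dots,\xi^{s-1},x^s$, and $E_s=E[\,\cdot\mid\mathcal F_s]$;
- $\Delta x^{s+1}=x^{s+1}-x^s$;
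- a.s. stands for "almost surely".

## 1. THE ALGORITHM, EARLIER RESULTS AND AN INFORMAL ACCOUNT OF THE PROOF

### 1.1. The Algorithm and Earlier Work on Step Size Control

Let $f$ be a convex function on a convex compact set $X\subset R^n$. Fix constants $a>1$, $\delta>0$, $\bar\rho>0$ and $\rho_0>0$. Starting from $x^0\in X$, the algorithm computes, for $s=0,1,\dots$,

$$x^{s+1}=\Pi_X(x^s-\rho_s\xi^s),\tag{1}$$

$$\rho_{s+1}=\min\left\{\bar\rho,\ \rho_s\,a^{-\langle\xi^{s+1},\,\Delta x^{s+1}\rangle-\delta\rho_s}\right\}.\tag{2}$$

The random vector $\xi^s$ is a stochastic quasi-gradient with bias $b^s$, that is,

$$E_s\xi^s=g^s+b^s,\qquad g^s\in\partial f(x^s).\tag{3}$$

We call $\delta$ the damping parameter. Since $\rho_s$ depends on $\xi^s$, it is $\mathcal F_{s+1}$-measurable but in general not $\mathcal F_s$-measurable.

The use of successive observations to control the step size goes back to H. Kesten [3], whose steps can only decrease. Rule (2) comes from S.P. Urjas'ev [4] and from F. Mirzoakhmedov and S.P. Urjas'ev [5], who proved convergence of weighted averages of the iterates. A. Ruszczyński and W. Syski [6] proved convergence for a related rule combined with averaging of directions. A. Plakhov and P. Cruz [7] analysed a multiplicative rule driven by signs, for which the limit need only approximate a solution.

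The closest work is [2], which contains the only proof known to the present author that the iterates of (1), (2) themselves approach $X^*$. (The descriptions of [4] and [6] above follow [2].) That proof first establishes three properties:

$$\sum\rho_s=\infty,\qquad \sum E\rho_s^2<\infty,\qquad \rho_{s-1}/\rho_s\to1.$$

It then replaces $\rho_s$ by $\rho_{s-1}$ to obtain a convergent martingale series. Finally it quotes a five-condition convergence criterion of E.A. Nurminskij [8] and verifies it by studying exit times from neighbourhoods of non-optimal accumulation points. The second of the three properties is obtained under the additional hypothesis

$$\delta\ge 2\log_a E_s\,a^{C_2\|\xi^s-g^s\|}\quad\text{a.s.},\tag{4}$$

where $C_2$ is a bound for $\|\xi^s\|$.

### 1.2. The Idea of the Proof

The difficulty is that the noise enters (1) multiplied by the random factor $\rho_s$, which is correlated with it. We therefore put $\rho_s$ in the denominator and follow the two quantities

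$$u_s=\frac{a^{-f(x^s)}}{\rho_s},\qquad v_s=\frac{e^{\lambda W(x^s)}}{\rho_s}.$$

In their increments the factor $\rho_s$ cancels to first order, so the noise is handled by the ordinary law of large numbers. The sequence $u_s$ grows at least linearly, which gives $\rho_s=O(1/s)$. For large $\lambda$ the sequence $v_s$ grows at most linearly, with slope of order $e^{\lambda\varepsilon}$. Hence $e^{\lambda W(x^s)}$ is eventually at most of order $e^{\lambda\varepsilon}$, and it remains to take logarithms.

No convergence criterion, exit time, subsequence or summability condition is needed.

Several ingredients are borrowed. The product $\rho_sa^{f(x^s)}=1/u_s$, and the use of convexity to estimate it, come from Lemma 2 of [2]. The distance inequality (11) below is classical [1], and dividing it by the step size before summing is standard in online optimization [9]. Exponentials of Lyapunov functions are familiar from drift analysis [10]. Pathwise convergence proofs based on averages of the noise are found in [11]. What this paper contributes is the passage to $u_s$ and $v_s$, which reduces the whole theorem to two summations.

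## 2. CONVERGENCE OF THE ALGORITHM AND BEHAVIOUR OF THE STEP SIZES

### 2.1. Convergence with Probability 1

**THEOREM 1** *Let $f$ be convex and continuous on a non-empty convex compact set $X\subset R^n$. Let $x^s$, $\rho_s$ satisfy (1)–(3) with arbitrary $a>1$, $\delta>0$, $\bar\rho>0$, $\rho_0>0$. Suppose that, for some constant $C_2$,*

$$\|\xi^s\|\le C_2\ \text{ a.s.},\quad s=0,1,\dots,\qquad\text{and}\qquad b^s\to0\ \text{ a.s.}\tag{5}$$

*Then $W(x^s)\to0$ a.s. In particular, with probability 1 every accumulation point of $\{x^s\}$ lies in $X^*$.*

This contains Theorem 1 of [2], which assumes in addition that $f$ is Lipschitz and that (4) holds.

**PROOF** Put

$$\zeta^s=\xi^s-g^s,\qquad d^s=\Delta x^{s+1}/\rho_s .$$

The vector $d^s$ is $\mathcal F_{s+1}$-measurable, and $\|d^s\|\le C_2$ because the projection is non-expansive. We begin with two lemmas.

**LEMMA 1** *If the vectors $h^s$ are $\mathcal F_s$-measurable and bounded by a common constant, then*

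$$\sum_{s=1}^N\langle\zeta^s,h^s\rangle=o(N)\quad\text{a.s.}$$

**PROOF** By (3), the $s$-th term is $m_s+\langle b^s,h^s\rangle$, where $m_s=\langle\xi^s-E_s\xi^s,h^s\rangle$. The second summand tends to zero a.s. The $m_s$ are uniformly bounded and $\mathcal F_{s+1}$-measurable, and $E_sm_s=0$. For such sequences the strong law of large numbers for martingale differences [12, Ch. VII] gives $\sum_{s\le N}m_s=o(N)$ a.s. (Indeed, the martingale $\sum_{s\le N}m_s/s$ is bounded in $L^2$, so it converges a.s., and Kronecker's lemma applies.) ∎

**LEMMA 2** *The random variable $L=\sup_s s\rho_s$ is finite a.s.*

**PROOF** Since $g^{s+1}\in\partial f(x^{s+1})$,

$$f(x^{s+1})-f(x^s)\le\langle g^{s+1},\Delta x^{s+1}\rangle .\tag{6}$$

By (2), $\rho_s/\rho_{s+1}\ge a^{\langle\xi^{s+1},\Delta x^{s+1}\rangle+\delta\rho_s}$. For $u_s=a^{-f(x^s)}/\rho_s$, these two inequalities and $a^t\ge1+t\ln a$ give

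$$u_{s+1}\ \ge\ u_s\,a^{\rho_s(\delta+\langle\zeta^{s+1},d^s\rangle)}\ \ge\ u_s+a^{-f(x^s)}\left(\delta+\langle\zeta^{s+1},d^s\rangle\right)\ln a .\tag{7}$$

Sum over $s<N$ and apply Lemma 1 with $h^{s+1}=a^{-f(x^s)}d^s$. This yields

$$u_N\ \ge\ \delta\ln a\sum_{s<N}a^{-f(x^s)}+o(N)\quad\text{a.s.}\tag{8}$$

The function $f$ is bounded on $X$. Hence $u_N$, and with it $1/\rho_N=a^{f(x^N)}u_N$, exceeds a positive multiple of $N$ for all large $N$. ∎

We return to the theorem. Put $K=(C_2^2+\delta)\ln a$. The exponent in (2) is at least $-(C_2^2+\delta)\rho_s$, and $\rho_s\le\bar\rho$ for $s\ge1$. Therefore

$$\rho_{s+1}\ge\rho_se^{-K\rho_s},\qquad s\ge1 .\tag{9}$$

Let $y^s=x^s-\Pi_{X^*}(x^s)$ and $W_s=W(x^s)=\|y^s\|^2$. The vectors $y^s$ are bounded and $\mathcal F_s$-measurable. The subgradient inequality and the non-expansiveness of $\Pi_X$ give, respectively,

$$\langle\xi^s,y^s\rangle\ge f(x^s)-f^*+\langle\zeta^s,y^s\rangle,\tag{10}$$

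$$W_{s+1}\le\|y^s-\rho_s\xi^s\|^2\le W_s-2\rho_s\langle\xi^s,y^s\rangle+C_2^2\rho_s^2 .\tag{11}$$

Fix $\varepsilon>0$. The continuous function $f-f^*$ is positive on the compact set $\{x\in X: W(x)\ge\varepsilon\}$. So for every sufficiently large integer $\lambda$ we have $2\lambda(f-f^*)\ge K$ on that set. Considering the cases $W(x)\ge\varepsilon$ and $W(x)<\varepsilon$ separately, we get

$$e^{\lambda W(x)}\left[K-2\lambda\left(f(x)-f^*\right)\right]\le Ke^{\lambda\varepsilon}\qquad\text{for all }x\in X .\tag{12}$$

Fix such a $\lambda$ and put $v_s=e^{\lambda W_s}/\rho_s$. For $s\ge1$,

$$
\begin{aligned}
v_{s+1}&\le v_s\exp\left\{\rho_s\left(K-2\lambda\langle\xi^s,y^s\rangle\right)+\lambda C_2^2\rho_s^2\right\}\\
&= v_s+e^{\lambda W_s}\left(K-2\lambda\langle\xi^s,y^s\rangle\right)+O(\rho_s)\\
&\le v_s+Ke^{\lambda\varepsilon}-2\lambda\left\langle\zeta^s,e^{\lambda W_s}y^s\right\rangle+O(\rho_s).
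\end{aligned}
$$

The first line follows from (9) and (11). The second uses $e^t=1+t+O(t^2)$ for bounded $t$, together with the boundedness of $\rho_s$, $\langle\xi^s,y^s\rangle$ and $\rho_sv_s=e^{\lambda W_s}$. The constant in $O(\rho_s)$ depends on $\lambda$ but not on $s$. The third line follows from (10) and (12).

Now sum over $1\le s<N$. The noise terms contribute $o(N)$ by Lemma 1. So do the terms $O(\rho_s)$, since $\rho_s\to0$ by Lemma 2. Thus $v_N\le Ke^{\lambda\varepsilon}N+o(N)$ a.s., and

$$e^{\lambda W_N}=\rho_Nv_N\le\frac LN\,v_N\le LKe^{\lambda\varepsilon}+o(1).$$

Taking logarithms, we obtain

$$\limsup_{N\to\infty}W_N\le\varepsilon+\frac{\ln(LK)}{\lambda}\quad\text{a.s.}$$

Neither $L$ nor $K$ depends on $\lambda$ or $\varepsilon$. Let $\lambda\to\infty$ through the integers, and then let $\varepsilon\to0$ along a sequence. Only countably many null sets are involved, so $W_N\to0$ a.s. ∎

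### 2.2. The Step Sizes for Large $s$

The following supplement is not needed for Theorem 1. Its last assertion was obtained in Lemma 4 of [2] for twice continuously differentiable $f$, under (4) and with $b^s=0$.

**THEOREM 2** *Under the hypotheses of Theorem 1, with probability 1,*

$$\frac1{(C_2^2+\delta)\ln a}\le\liminf_{s\to\infty}s\rho_s\le\limsup_{s\to\infty}s\rho_s\le\frac1{\delta\ln a}.$$

*If, moreover, $f$ is continuously differentiable on an open set containing $X$ and $g^s=\nabla f(x^s)$, then $s\rho_s\to1/(\delta\ln a)$ a.s.*

**PROOF** By (9) and Lemma 2, $1/\rho_{s+1}\le1/\rho_s+K+o(1)$. Summation gives the lower bound. By Theorem 1, $f(x^s)\to f^*$, so (8) becomes $1/\rho_N\ge N\delta\ln a+o(N)$. This is the upper bound.

In the differentiable case $\nabla f$ is uniformly continuous on $X$, so the two sides of (6) differ by $o(\rho_s)$. For large $s$ we have $\rho_{s+1}<\bar\rho$, so the minimum in (2) is attained by its second argument. The vectors $\zeta^s$ are bounded. Consequently the outer members of (7) differ by $o(1)$, and (8) holds with equality. Hence $1/\rho_N=N\delta\ln a+o(N)$. ∎

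## 3. ON THE CHOICE OF THE DAMPING PARAMETER

By Jensen's inequality, condition (4) forces $\delta\ge2C_2E_s\|\xi^s-g^s\|$. It therefore excludes small $\delta$ when the noise is appreciable, although small $\delta$ is what motivates rule (2) in [2]. Theorem 1 admits every $\delta>0$. The positivity of $\delta$, which [2] also assumes, cannot be dropped even when there is no noise.

**EXAMPLE** Let $X=[-1,1]^2$ and $f(x)=\max\{|x_1|,|x_2|\}$. Take $\delta=0$, $\rho_0=\bar\rho=2$ and $x^0=(1,1)$. At the corners of the square choose the following exact subgradients.

| $x^s$ | $(1,1)$ | $(-1,1)$ | $(-1,-1)$ | $(1,-1)$ |
|---|---|---|---|---|
| $\xi^s$ | $(1,0)$ | $(0,1)$ | $(-1,0)$ | $(0,-1)$ |

A step of size 2 leads from each corner to the next one in cyclic order, and $\langle\xi^{s+1},\Delta x^{s+1}\rangle=0$ every time. Thus $\rho_s=2$ and $f(x^s)=1$ for all $s$, while $f^*=0$.
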